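# Estimating the Long-Term Effects of Novel Treatments without the Historical Data: The Randomly Pruned Surrogate Index

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy maker who evaluates novel treatments through short-term surrogates would like to process the historical data once, keep a summary, and reuse it for experiments that have not yet been designed. The standard doubly robust estimator does not allow this, because it returns to the raw history for every new treatment. We determine how large the summary must be. Suppose that the dynamically adjusted surrogate index is $\alpha$-Hölder and the surrogate score is $\beta$-Hölder in $d$ dimensions, with $\alpha+\beta>d/2$, and that both samples have size $n$. Then root-$n$ estimation requires order $n^\kappa$ bits, where

$$\kappa=\max\left\{\frac{d}{d+2\alpha+2\beta},\ \frac{(d-2\alpha)_++(d-2\beta)_+}{2\alpha+2\beta}\right\}.$$

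This many bits suffice if the surrogate densities are also $\beta$-smooth. One more logarithmic factor suffices with no smoothness of the densities. The summary is a single randomly pruned regression tree, and plugging it in is asymptotically equivalent to the doubly robust estimator with oracle nuisances. We also give the minimax risk at every storage budget, and show that nuisance rate conditions alone permit almost no compression.

## 1. Introduction

Firms run experiments far more often than they rebuild their historical panels. Customer records expire under retention rules, and the team that runs an experiment may never be allowed to see them. In such settings a novel treatment has to be evaluated against whatever was kept from the history before that treatment existed.

The surrogate index of Athey et al. (2020) predicts a long-term outcome from short-term proxies. Battocchi et al. (2021) adjust this index for the treatments that historical units received in later periods, and construct a Neyman orthogonal estimator from it. In a footnote to their Section 4 they point out a tension. The plug-in estimator needs only the stored index, but its usual confidence intervals ignore the error in that index. The orthogonal estimator has valid intervals, but it needs the raw history again for each new treatment. We ask how much of the history really has to be kept.

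Our main contribution is the minimax risk as a function of the two sample sizes and the number of stored bits. It yields the exponent $\kappa$ above. Whenever minimax nuisance rates meet the usual product condition of double machine learning, $\kappa<1/3$, and the summary can be smaller than any rate-optimal predictor of the outcome. As $\alpha+\beta$ falls to $d/2$, $\kappa$ rises to one.

A second contribution is an estimator that attains the bound. We grow a tree deep enough to remove the bias, keep a random subset of its refinements, and scale up the survivors. The analyst treats the result as an ordinary surrogate index. No smoothness is needed for the unadjusted index, the historical policy or the historical surrogate density.

Our work relates to efficient estimation with surrogates (Chen & Ritzwoller, 2023; Hung & Chen, 2026) and to fits that serve many later targets (Bickel & Ritov, 2003; Kim et al., 2022). The smallest summary we know how to extract from existing estimators is an undersmoothed series fit (Newey & Robins, 2018; McGrath & Mukherjee, 2022). It has $n^{d/(2\alpha+2\beta)}$ coefficients, and $\kappa$ is always strictly smaller than this exponent. Bit constraints for estimating a whole function are studied by Zhu & Lafferty (2018) and Szabó & van Zanten (2020).

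The closest results are in communication complexity. Hadar et al. (2019) treat the estimation of a correlation. Gopalan et al. (2025) treat bilinear forms in two distributions that the parties know exactly, by sending the heavy components and sketching the rest. The first branch of $\kappa$ is the Hölder analogue of their rates. The second branch comes from sampling noise and is, to our knowledge, new, as are the full risk formula and the treatment of unknown rough densities.

We borrow several tools. The pruning is a form of multilevel Monte Carlo (Heinrich, 2001), and the bias correction follows the idea of empirical higher-order influence functions (Liu et al., 2017). The lower bound uses testing against independence (Ahlswede & Csiszár, 1986) and a strong data processing argument in the style of Braverman et al. (2016).

## 2. Problem and Methodology

An *archivist* holds $n$ long customer histories and writes a summary of them. Later, an *analyst* receives the summary and a short experiment on $m$ customers. The long-term effect is the inner product of the surrogate index $g$, which is learned from the history, and the surrogate score $q$, which describes how the novel treatment moves the surrogates. The archivist does not know $q$.

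### 2.1 A one-scale example

This example is for intuition only. Write $a=\alpha/d$, $b=\beta/d$ and $s=a+b$. At a resolution with $L$ cells, $g$ and $q$ have about $L$ coefficients, of sizes $L^{-a-1/2}$ and $L^{-b-1/2}$. These are estimated with variances $1/n$ and $1/m$. The two estimated coefficient vectors therefore have squared lengths

$$A_o(L):=L^{-2a}+L/n,\qquad A_e(L):=L^{-2b}+L/m.$$

**Discarding the scale.** If the archivist drops these coefficients, the squared bias can be $L^{-2s}$.

**Sampling the scale.** If she keeps $K<L$ of them at random and multiplies them by $L/K$, there is no bias. The added variance is about $A_o(L)A_e(L)/K$.

We will show that no summary improves on the better of these two options. Balancing them against each other leads to the *price of storage*

$$\mathcal E(K):=K^{-1-2s}+(nK)^{-\frac{2s}{1+2a}}+(mK)^{-\frac{2s}{1+2b}}+(nmK)^{-\frac{s}{1+s}}.\tag{1}$$

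Its four terms correspond to the four terms of the product $A_oA_e$. For $m\asymp n$, they are $O(1/n)$ once $K$ reaches $n$ raised to the powers

$$\frac1{1+2s},\qquad \frac{1-2b}{2s},\qquad \frac{1-2a}{2s},\qquad \frac{(1-2a)+(1-2b)}{2s},$$

respectively. The largest of these is $\kappa$.

## 3. Formal Setting

We use the Markovian model with linear blip functions of Battocchi et al. (2021, Section 6). The two samples are independent and each is i.i.d. An observational unit is $(S_1,Y_1,T_2,S_2,\dots,T_M,Y_M)$, and an experimental unit is $(S_0,T_1,S_1)$. Write $S=S_1\in[0,1]^d$ and $\bar Y=\sum_tY_t$. Let $\Phi$ stack the blip features $\Phi_t=\phi_t(T_t,S_{t-1})$ for $t\ge2$, and let $\theta_o$ stack their cumulative effects. The adjusted outcome and index are

$$Y^{\rm adj}:=\bar Y-\theta_o^\top\Phi,\qquad g(S):=\mathbb E_o[Y^{\rm adj}\mid S].$$

Their identification theorem expresses the effect of the novel treatment as $\mathbb E_e[\tilde\Phi_1\tilde\Phi_1^\top]^{-1}\mathbb E_e[\tilde\Phi_1g(S)]$, where $\tilde\Phi_1$ is the treatment feature centered given $S_0$. We take the experimental assignment rule to be known, so $\tilde\Phi_1$ is observed. The matrix does not involve the history. It therefore suffices to fix a coordinate $V$ of $\tilde\Phi_1$ and estimate

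$$\tau:=\mathbb E_e[Vg(S)]=\mathbb E_o[q(S)g(S)],\qquad q(S):=\frac{f_e(S)}{f(S)}\mathbb E_e[V\mid S].\tag{target}$$

Here $f$ and $f_e$ are the unknown observational and experimental densities of $S$.

**Assumption 3.1 (Regularity).** For a constant $C_*\ge4$:

1. The outcomes, $V$, and the entries of $\Phi$ and $\theta_o$ are bounded by $C_*$. Moreover $1/C_*\le f\le C_*$ and $f_e\le C_*$.
2. $\|g\|_{C^\alpha}\le C_*$ and $\|q\|_{C^\beta}\le C_*$.
3. $\mathbb E_o[\mathrm{Cov}(\Phi_t\mid S_{t-1})]\succeq I/C_*$, and the archivist knows the feature maps and the propensities $\mathbb E_o[\Phi_t\mid S_{t-1}]$.

Let $\mathcal P$ be this model. Let $\mathcal P_0$ be the submodel in which also $\|qf\|_{C^\beta}\le C_*$. In a completely randomized binary experiment, $qf$ is proportional to the difference between the surrogate densities of the two arms.

Throughout, $m\le n$, $\alpha,\beta>0$ and $s>1/2$. The last condition is the usual root-$n$ threshold for functionals of this kind (Robins et al., 2009).

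**Blip parameters.** The $g$-estimation equations are

$$\mathbb E_o\Big[\big(\Phi_t-\mathbb E_o[\Phi_t\mid S_{t-1}]\big)\sum_{j\ge t}\big(Y_j-\theta_{o,j}^\top\Phi_j\big)\Big]=0,\qquad 2\le t\le M.$$

This linear system is block triangular, with bounded entries and a bounded inverse. Let $\hat\theta_o$ solve its empirical version, with entries clipped to $[-2C_*,2C_*]$. By Hoeffding's inequality the empirical matrix also has a bounded inverse, except with exponentially small probability. Hence

$$\mathbb E|\hat\theta_o-\theta_o|^4\lesssim n^{-2},\tag{2}$$

and $\hat\theta_o$ is asymptotically linear with a bounded influence function $\iota$. This is our only use of the known propensities.

**Definition 3.2 (Archive).** A $B$-bit archive is a prefix-coded binary string $W$ whose expected length is at most $B$ throughout the model. It is computed from the observational sample and an independent random seed. The analyst sees $W$, the seed and the experimental sample. We write $R(B;\mathcal P)$ for the infimum, over archives and estimators, of $\sup_{\mathcal P}\mathbb E(\hat\tau-\tau)^2$.

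**Notation.** We write $\mathbb E_{o,n}$ and $\mathbb E_{e,m}$ for the two empirical averages, $\langle h,h'\rangle=\int hh'f$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants depend only on $\alpha,\beta,d,M,C_*$, the feature dimension and the integers $r,k$ fixed below. Budgets satisfy $B,K\ge2$.

## 4. Surrogates without the Historical Data: Estimation and Inference

Fix integers $r\ge\max(\alpha,\beta)$ and $k\ge3$ with $\frac{k-2}{k-1}>\frac1{2s}$, and set $\bar L=n^{(k-2)/(k-1)}$. Let $\mathcal Q_j$ be the partition of the cube into $L_j=2^{jd}$ dyadic cells. Take an orthonormal basis of the polynomials of degree at most $r$ on the cube. Let $p_Q$ be this vector of polynomials transported affinely to the cell $Q$, and zero elsewhere.

**Local fits.** Split the history into $k+1$ equal folds, with averages $\mathbb E_0,\dots,\mathbb E_k$. We assume that $k+1$ divides $n$, since discarding $k$ units affects none of the bounds. For $Q\in\mathcal Q_j$, clip the eigenvalues of $L_j\mathbb E_0[p_Qp_Q^\top]$ to $[1/C_*,C_*]$ and call the inverse $\Omega$. Given a response $U$, iterate

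$$c_0=0,\qquad c_l=c_{l-1}+\Omega\,L_j\mathbb E_l\big[p_Q(U-p_Q^\top c_{l-1})\big],\qquad l=1,\dots,k.\tag{3}$$

On $Q$, define $\hat g_j^U$ as the average of $p_Q^\top c_k$ over the $k+1$ cyclic rotations of the folds. Using a fresh fold at each step removes the bias that comes from inverting an estimated Gram matrix.

**Depth and sampling weights.** Given a budget $K$, let $J$ be the largest integer with

$$L_J\le\Lambda:=\min\Big\{\bar L,\ K^{1+\frac1{2s}},\ (nK)^{\frac1{1+2a}},\ (mK)^{\frac1{1+2b}},\ (nmK)^{\frac1{2+2s}}\Big\}.$$

Let $2\gamma$ be the smallest positive number among $\frac12$, $1-2a$ and $1-2b$. Put $w_j=(K/L_j)^\gamma+(L_j/\Lambda)^\gamma$.

> **Algorithm 1: The Randomly Pruned Surrogate Index**
>
> 1. Compute $\hat\theta_o$ and the fits $\hat g_0,\dots,\hat g_J$ for the response $\bar Y-\hat\theta_o^\top\Phi$.
> 2. For $j<J$ and $Q\in\mathcal Q_j$, form the block $D_Q=(\hat g_{j+1}-\hat g_j)1_Q$.
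> 3. If $L_j\le K$, keep every block of level $j$. Otherwise draw $K_j=\lceil Kw_j\rceil$ cells uniformly with replacement, and keep their blocks multiplied by $L_j/K_j$.
> 4. Store $\tilde g$, the sum of $\hat g_0$ and the kept blocks. Polynomial coefficients are rounded, before scaling, to multiples of $K^{-4-s}$.
> 5. For a later experiment, return $\hat\tau=\mathbb E_{e,m}[V\tilde g(S)]$.

Our benchmark is the orthogonal estimator with access to the full history and to the true $g$ and $q$:

$$\tau^{\rm or}:=\mathbb E_{e,m}[Vg(S)]+\mathbb E_{o,n}\big[q(S)\big(\bar Y-\hat\theta_o^\top\Phi-g(S)\big)\big].$$

By (2), its mean squared error is $O(1/m)$. Centering the index by a function of $S_0$ changes $\tau^{\rm or}$ and $\hat\tau$ by the same amount, so we omit it.

**Theorem 4.1 (Oracle Equivalence).** *The index $\tilde g$ occupies $O(K\log K)$ bits in the worst case, with no shared seed. For some $c>0$, uniformly over $\mathcal P$,*

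$$\mathbb E(\hat\tau-\tau^{\rm or})^2\lesssim\mathcal E(K)+m^{-1}\min(K,n)^{-c}.$$

The archivist need not know the size or the exact smoothness of future experiments. She can take $K_j=K$ at all levels with $K<L_j\le\min(K^2,\bar L)$, and let each analyst truncate at his own $J$. The same proof applies, and the size becomes $O(K\log^2K)$.

If the propensities are unknown, $\hat\theta_o$ can be any bounded root-$n$ consistent estimate, such as the clipped estimate of Lewis & Syrgkanis (2020) under their rate conditions. Replacing it by $\theta_o$ on an event of arbitrarily small probability restores (2), so the theorem then holds in probability.

**Corollary 4.2 (Inference from the Archive).** *Fix a distribution in $\mathcal P$, and let $m\asymp n$ and $K/n^\kappa\to\infty$. Define*

$$\Psi=q(S)\big(Y^{\rm adj}-g(S)\big)-\mathbb E_o[q\Phi]^\top\iota,\qquad \sigma^2=\frac{\mathrm{Var}_e(Vg)}m+\frac{\mathbb E_o\Psi^2}n,$$

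*and suppose $\sigma>0$. Then $(\hat\tau-\tau)/\sigma\to_dN(0,1)$. With $O(\log^3n)$ further stored bits, the analyst can compute $\hat\sigma$ such that $\hat\sigma/\sigma\to_p1$.*

When the densities are smooth, the logarithm in Theorem 4.1 can be removed.

**Theorem 4.3 (Smooth Densities).** $R(B;\mathcal P_0)\lesssim m^{-1}+\mathcal E(B)$.

## 5. Surrogates without the Historical Data: Lower Bounds

An archive could hold a model, a sketch, a weighted subsample or any other summary. None of these improves on random pruning.

**Theorem 5.1 (Lower Bound).** *We have $R(B;\mathcal P_0)\gtrsim m^{-1}+\mathcal E(B)$. If instead the archivist keeps the raw data, and the two parties exchange at most $B$ bits in total over any number of rounds, the minimax risk is still $\gtrsim m^{-1}+\mathcal E(B\log^2B)$.*

Combining Theorems 4.1, 4.3 and 5.1 answers our question.

**Corollary 5.2 (Minimax Risk).**

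$$R(B;\mathcal P_0)\asymp\frac1m+\mathcal E(B),\qquad \frac1m+\mathcal E(B)\lesssim R(B;\mathcal P)\lesssim\frac1m+\mathcal E\Big(\frac B{\log B}\Big).$$

*For $m\asymp n$, the smallest archive that attains risk $O(1/n)$ has $\Theta(n^\kappa)$ bits over $\mathcal P_0$. Over $\mathcal P$ its size is between order $n^\kappa$ and order $n^\kappa\log n$.*

Double machine learning assumes only that a product of nuisance errors is small. That assumption alone allows almost no compression, even when the product is zero.

**Theorem 5.3 (Nuisance Rates Do Not Suffice).** *Let $m=n$, $0<\delta\le1/2$ and $B\le cn/\log n$ for a small constant $c$. Replace the Hölder conditions by $\|q\|_\infty\le C_*$ and $\|g\|_\infty\le\delta$, so that the zero function is a $\delta$-accurate index. Reveal $q$ and $f$ exactly to the analyst. Then the minimax risk of a $B$-bit archive is $\gtrsim\min\{\delta^2,1/(B\log n)\}$.*

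Thus if $n\delta^2\to\infty$, root-$n$ estimation needs order $n/\log n$ bits. In the black-box setting, the practical difficulty noted by Battocchi et al. is unavoidable.

## 6. An Equal-Smoothness Example

The table takes $m=n$ and $\alpha=\beta$, and lists sizes as powers of $n$. The middle rows are the sizes of a series fit tuned for prediction, $1/(1+2a)$, and of a series fit undersmoothed for plug-in use, $1/(2s)$.

| $\alpha/d$ | $1$ | $1/2$ | $1/3$ | $3/10$ | $\downarrow1/4$ |
|---|---|---|---|---|---|
| Raw history | 1 | 1 | 1 | 1 | 1 |
| Fit tuned for prediction | 1/3 | 1/2 | 3/5 | 5/8 | 2/3 |
| Undersmoothed fit | 1/4 | 1/2 | 3/4 | 5/6 | 1 |
| Optimal archive, $\kappa$ | **1/5** | **1/3** | **1/2** | **2/3** | **1** |

The two branches of $\kappa$ meet at $\alpha=d/\sqrt8$. Below this point the cost is driven by scales at which each coefficient is smaller than its standard error, although their sum still matters.

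For general smoothness, minimax nuisance rates satisfy the product condition when $ab>1/4$. In that case $s>1$, and at most one of $a,b$ is below $1/2$, say $b$. Since $2b+4bs>1$, we get $(1-2b)/(2s)<1/(1+2s)$. Hence $\kappa=1/(1+2s)<1/3$.

Our guarantees apply to each treatment chosen independently of the archive. They do not cover a treatment designed by inspecting $\tilde g$. We also leave open the cases $s\le1/2$ and $m>n$, and whether the logarithm for rough densities is necessary.

## References

- Ahlswede, R. and Csiszár, I. Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory*, 1986.
- Athey, S., Chetty, R., Imbens, G. and Kang, H. Estimating treatment effects using multiple surrogates. arXiv:1603.09326, 2020.
- Battocchi, K., Dillon, E., Hei, M., Lewis, G., Oprescu, M. and Syrgkanis, V. Estimating the long-term effects of novel treatments. arXiv:2103.08390, 2021.
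- Bickel, P. and Ritov, Y. Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, 2003.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- Chen, J. and Ritzwoller, D. Semiparametric estimation of long-term treatment effects. *J. Econometrics*, 2023.
- Gopalan, P., Meka, R., Raghavendra, P., Singhal, M. and Wigderson, A. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.
- Heinrich, S. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- Hung, T.-C. and Chen, Y.-C. The proximal surrogate index. arXiv:2601.17712, 2026.
- Kim, M., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. Universal adaptability. *PNAS*, 2022.
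- Lewis, G. and Syrgkanis, V. Double/debiased machine learning for dynamic treatment effects via g-estimation. arXiv:2002.07285, 2020.
- Liu, L., Mukherjee, R., Newey, W. and Robins, J. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.
- McGrath, S. and Mukherjee, R. Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857, 2022.
- Newey, W. and Robins, J. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. Semiparametric minimax rates. *Electron. J. Statist.*, 2009.
- Szabó, B. and van Zanten, H. Adaptive distributed methods under communication constraints. *Ann. Statist.*, 2020.
- Zhu, Y. and Lafferty, J. Quantized minimax estimation over Sobolev ellipsoids. *Inf. Inference*, 2018.

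## A. Proofs of Theorems in Section 4

Let $\Pi_j$ be the $L^2(f)$ projection onto piecewise polynomials of degree at most $r$ on $\mathcal Q_j$. The matrices $\Sigma_Q=L_j\mathbb E_o[p_Qp_Q^\top]$ have spectrum in $[1/C_*,C_*]$, so $\Pi_j$ is uniformly bounded in the sup norm. By Taylor's theorem,

$$\|g-\Pi_jg\|_\infty\lesssim L_j^{-a},\qquad\|q-\Pi_jq\|_\infty\lesssim L_j^{-b}.\tag{4}$$

Suppose a function $F$ of an observational unit vanishes unless $S$ lies in a given cell of volume $1/L'$, where $L'\le n$. Rosenthal's and Hölder's inequalities give, for each fixed $p\ge2$,

$$\mathbb E|(\mathbb E_l-\mathbb E_o)F|^p\lesssim\frac{(\mathbb E_oF^2)^{p/2}}{n^{p/2}}+\frac{\mathbb E_o|F|^p}{n^{p-1}}\lesssim\frac{L'\,\mathbb E_o|F|^p}{(nL')^{p/2}}.\tag{5}$$

The same holds for $\mathbb E_{o,n}$. We apply (5) conditionally when $F$ is built from other folds.

### A.1 The local fits

**Lemma A.1.** *Let $U$ be bounded, and let $g^U=\mathbb E_o[U\mid S]$. Let $L=L_j\le\bar L$ and $\epsilon=\sqrt{L/n}$. For every $Q\in\mathcal Q_j$,*

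$$\big\|\sup\nolimits_Q|\hat g_j^U-\Pi_jg^U|\big\|_4\lesssim\epsilon.$$

*If $h$ is bounded and supported on a dyadic cell of volume $1/L'$, with $L'\le L$, then*

$$\langle h,\hat g_j^U-\Pi_jg^U\rangle=\mathbb E_{o,n}\big[\Pi_jh\,(U-\Pi_jg^U)\big]+\varrho,\qquad\|\varrho\|_4\lesssim\epsilon(nL')^{-1/2}.$$

*The average on the right is centered and has $L^4$ norm $O((nL')^{-1/2})$.*

*Proof.* Fix a rotation and a cell $Q$, and write $\Sigma=\Sigma_Q$. Let $c$ be the bounded coefficient vector of $\Pi_jg^U$ on $Q$, and put $e_l=c_l-c$ and $\Gamma=I-\Omega\Sigma$.

Eigenvalue clipping is the Frobenius projection onto a convex set that contains $\Sigma$. By (5), the bounded matrices $\Omega-\Sigma^{-1}$ and $\Gamma$ are therefore $O(\epsilon)$ in every $L^p$. Recursion (3) reads

$$e_l=\Gamma e_{l-1}+\Omega L(\mathbb E_l-\mathbb E_o)\big[p_Q(U-p_Q^\top c_{l-1})\big],\qquad e_0=-c.$$

By (5) and induction, $\|e_l\|_p\lesssim\epsilon$ for all $l\ge1$. This proves the first claim.

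Unrolling the recursion gives

$$e_k=\Sigma^{-1}L\,\mathbb E_k\big[p_Q(U-p_Q^\top c)\big]-\Gamma^kc+\sum_{l=1}^kL(\mathbb E_l-\mathbb E_o)F_{l,Q},\tag{6}$$

where

$$F_{l,Q}=\Gamma^{k-l}\Omega p_Q(U-p_Q^\top c_{l-1})\quad(l<k),$$

$$F_{k,Q}=(\Omega-\Sigma^{-1})p_Q(U-p_Q^\top c)-\Omega p_Qp_Q^\top e_{k-1}.$$

Each function $F_{l,Q}$ is determined by the folds before $l$ and is supported on $Q$. Its sup norm is $O(\epsilon)$ in $L^4$.

Multiply (6) by $\langle h,p_Q\rangle^\top=O(1/L)$ and sum over the $L/L'$ cells in the support of $h$. The first terms sum to $\mathbb E_k[\Pi_jh\,(U-\Pi_jg^U)]$. The second terms sum to $O(\epsilon^k/L')$ in $L^4$, which is small enough because $L\le\bar L$ implies $\epsilon^{k-1}\le n^{-1/2}$.

For each $l$, the remaining terms sum to $(\mathbb E_l-\mathbb E_o)F_l$, where $F_l=\sum_QL\langle h,p_Q\rangle^\top F_{l,Q}$. The supports are disjoint, so $\mathbb E[L'\mathbb E_oF_l^4]\lesssim\epsilon^4$. By (5), these terms are $O(\epsilon(nL')^{-1/2})$ in $L^4$.

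Averaging over rotations turns $\mathbb E_k$ into $\mathbb E_{o,n}$. The last claim follows from the definition of $\Pi_j$ and (5). ∎

The fit is linear in the response, so

$$\hat g_j=\hat g_j^{Y^{\rm adj}}-(\hat\theta_o-\theta_o)^\top\hat g_j^\Phi.\tag{7}$$

Write $\hat\tau(h)=\mathbb E_{e,m}[Vh(S)]$. Given the history, it has mean $\langle q,h\rangle$ and variance $\lesssim m^{-1}\int h^2$.

**Lemma A.2.** *For $j<J$, $Q\in\mathcal Q_j$ and $L=L_j$, we have $\mathbb E\,\hat\tau(D_Q)^2\lesssim L^{-2}A_o(L)A_e(L)$.*

*Proof.* For a bounded response $U$, let $D_Q^U$ be its block, and put $t=\|\Pi_{j+1}g^U-\Pi_jg^U\|_\infty$. By Lemma A.1, the sup norm of $D_Q^U$ is $O(t+\epsilon)$ in $L^4$. Let $\pi=1_Q\Pi_jq$. By (4),

$$\|\langle q-\pi,D_Q^U\rangle\|_4\lesssim L^{-1-b}(t+\epsilon).$$

Both $\Pi_j$ and $\Pi_{j+1}$ fix $\pi$, so $\langle\pi,\Pi_{j+1}g^U-\Pi_jg^U\rangle=0$. Apply Lemma A.1 with $h=\pi$ at both levels. The terms containing $U$ cancel, leaving

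$$\langle\pi,D_Q^U\rangle=\mathbb E_{o,n}\big[\pi(\Pi_jg^U-\Pi_{j+1}g^U)\big]+O_{L^4}(\epsilon^2/L).$$

The average is centered, and it is $O(t\epsilon/L)$ in $L^4$ by (5). Thus

$$\|\langle q,D_Q^U\rangle\|_4\lesssim L^{-1}(t+\epsilon)(L^{-b}+\epsilon).$$

For $U=Y^{\rm adj}$ we have $t\lesssim L^{-a}$. For a coordinate of $\Phi$ we have $t\lesssim1$, and its multiplier in (7) is $O(n^{-1/2})=O(\epsilon)$ in $L^4$. Using Cauchy–Schwarz and $\epsilon^2\le L/m$, we obtain

$$\mathbb E\|D_Q\|_\infty^2\lesssim A_o(L),\qquad\mathbb E\langle q,D_Q\rangle^2\lesssim L^{-2}A_o(L)A_e(L).$$

The experimental variance adds $O(A_o(L)/(mL))$, which satisfies the same bound. ∎

### A.2 Proof of Theorem 4.1

**Size.** Since $\Lambda\le K^2$, we have $J\lesssim\log K$. The weights $w_j$ at the sampled levels have bounded sum, so $O(K)$ blocks are kept. By (3), every coefficient is deterministically $O(L_J^k)$. Each coefficient and each cell address thus takes $O(\log K)$ bits. Rounding changes $\tilde g$ uniformly by $O(K^{-4-s}\sum_jL_j)=O(K^{-2-s})$, whose square is $O(\mathcal E(K))$.

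**The unpruned index.** Let $L=L_J\asymp\Lambda$. By (7),

$$\begin{aligned}\hat\tau(\hat g_J)-\tau^{\rm or}={}&(\mathbb E_{e,m}-\mathbb E_e)[V(\hat g_J-g)]\\&+\big\{\langle q,\hat g_J^{Y^{\rm adj}}-g\rangle-\mathbb E_{o,n}[q(Y^{\rm adj}-g)]\big\}\\&-(\hat\theta_o-\theta_o)^\top\big\{\langle q,\hat g_J^\Phi\rangle-\mathbb E_{o,n}[q\Phi]\big\}.\end{aligned}$$

The first line has second moment $O(A_o(L)/m)$, by (2), (4) and Lemma A.1.

For the second line, use Lemma A.1 with $h=q$ and $L'=1$. The projection bias is $-\langle q-\Pi_Jq,g-\Pi_Jg\rangle=O(L^{-s})$. The variable $\Pi_Jq\,(Y^{\rm adj}-\Pi_Jg)-q(Y^{\rm adj}-g)$ is centered and is $O(L^{-a}+L^{-b})$ uniformly.

In the third line, $\langle q,\Pi_Jg^\Phi-g^\Phi\rangle=\langle\Pi_Jq-q,g^\Phi\rangle=O(L^{-b})$. The bracket is therefore $O(L^{-b}+n^{-1/2})$ in $L^4$. Altogether,

$$\mathbb E\big(\hat\tau(\hat g_J)-\tau^{\rm or}\big)^2\lesssim\Lambda^{-2s}+m^{-1}\big(\Lambda^{-2a}+\Lambda^{-2b}+\Lambda/n\big).\tag{8}$$

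**Pruning.** Put $\mathcal T=\Lambda^{-2s}+m^{-1}K^{-1/2}$. We claim that, for $K<L=L_j\le\Lambda$,

$$\frac{A_o(L)A_e(L)}K=\frac{L^{-2s}}K+\frac{L^{1-2b}}{nK}+\frac{L^{1-2a}}{mK}+\frac{L^2}{nmK}\lesssim\mathcal Tw_j^2.\tag{9}$$

By the definition of $\Lambda$, the first term is at most $\Lambda^{-2s}(K/L)^{2s}$ and the last is at most $\Lambda^{-2s}(L/\Lambda)^2$. If $b<1/2$, the second term is at most $\Lambda^{-2s}(L/\Lambda)^{1-2b}$. If $b\ge1/2$, it is at most $1/(mK)\le m^{-1}K^{-1/2}(K/L)^{1/2}$, because $L\le K^2$. The third term is handled in the same way, with $a$ in place of $b$.

Given both samples, the pruning errors at different levels are independent and centered. The error at level $j$ has conditional variance at most $(L_j/K_j)\sum_Q\hat\tau(D_Q)^2$. By Lemma A.2 and (9), the total mean squared pruning error is

$$\lesssim\sum_{j<J:\,L_j>K}\frac{A_o(L_j)A_e(L_j)}{K_j}\lesssim\mathcal T\sum_{j<J:\,L_j>K}w_j\lesssim\mathcal T.\tag{10}$$

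Finally, for some $c>0$ we have $\Lambda^{-2s}\le\mathcal E(K)+n^{-1-c}$, $\Lambda\ge\min(K,n)^c$ and $\Lambda/n\le n^{-c}$. Substituting these into (8) and (10) proves the theorem. ∎

### A.3 Proof of Corollary 4.2

Since $\mathcal E(K)=o(1/n)$, Theorem 4.1 gives

$$\hat\tau-\tau=(\mathbb E_{e,m}-\mathbb E_e)[Vg]+\mathbb E_{o,n}\Psi+o_p(n^{-1/2}).$$

The two averages are independent with bounded summands, which proves normality.

For the variance, take a dyadic partition with order $\log n$ cells. Let $\bar g$ be the cellwise mean of $\bar Y-\hat\theta_o^\top\Phi$, and let $\hat\iota$ be the plug-in estimate of $\iota$. Store $\bar g$, the cell frequencies, and the empirical second moment matrix $\hat\Xi$ of the vector with coordinates

$$1_Q(S)\big(\bar Y-\hat\theta_o^\top\Phi-\bar g(S)\big)-\mathbb E_{o,n}[1_Q\Phi]^\top\hat\iota.$$

At precision $1/n$ this takes $O(\log^3n)$ bits. The analyst computes $\bar q_Q=\mathbb E_{e,m}[V1_Q]/\mathbb E_{o,n}[1_Q]$ and

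$$\hat\sigma^2=\mathrm{Var}_{e,m}(V\bar g)/m+\bar q^\top\hat\Xi\bar q/n.$$

By Hoeffding's inequality and uniform continuity, $\bar g$ and $\bar q$ are uniformly consistent for $g$ and $q$. The function $\hat\iota$ is uniformly consistent as well. Hence $\bar q^\top\hat\Xi\bar q$ is, up to rounding, the empirical second moment of a function that converges uniformly to $\Psi$ in probability. The law of large numbers finishes the proof. ∎

### A.4 Proof of Theorem 4.3

For each cell $Q$, consider the functions that are polynomials of degree at most $r$ on each child of $Q$ and are Lebesgue-orthogonal to all such polynomials on $Q$. Let $\{\chi_{Q,i}\}_i$ be an affine copy of a fixed basis of this space, orthonormal for the uniform distribution on $Q$. Then $\hat g_J$ is a global polynomial plus

$$\sum_{j<J}\sum_{Q\in\mathcal Q_j}\sum_ix_{Q,i}\chi_{Q,i},\qquad x_{Q,i}=L_j\langle\chi_{Q,i}/f,\hat g_J\rangle.$$

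Orthogonality to polynomials and (4) give $L_j\int\chi_{Q,i}\Pi_Jg=O(L_j^{-a})$. Lemma A.1 at level $J$ with $L'=L_j$, together with (2) and (7), then yields $\mathbb Ex_{Q,i}^2\lesssim A_o(L_j)$.

Since $qf$ is $\beta$-Hölder, $\int qf\chi_{Q,i}=O(L_j^{-1-b})$. Therefore

$$\mathbb E\,\hat\tau(\chi_{Q,i})^2\lesssim L_j^{-2}A_e(L_j).$$

Round each $x_{Q,i}$, independently and without bias, to an adjacent multiple of

$$\Delta_j=A_o(L_j)^{1/2}\min(1,L_j/K)^{1+s}.$$

Level $j$ adds mean squared error $O(\Delta_j^2A_e(L_j)/L_j)$. For $L_j>K$, these errors sum to $O(\mathcal T)$ by (9). For $L_j\le K$, expanding $A_oA_e$ and using $L_j\le n$ bounds the error by a constant times $(K^{-1-2s}+m^{-1})L_j/K$. These sum to $O(K^{-1-2s}+m^{-1})$.

The rounded coefficients still have second moments $O(A_o(L_j))$ and are independent of the experiment. The rounded blocks therefore satisfy the bound in Lemma A.2. Prune them as in Algorithm 1, using the shared seed so that no addresses are stored. Store the global polynomial to precision $K^{-1-s}$ in $O(\log K)$ bits. By (8) and (10), the risk is $O(m^{-1}+\mathcal E(K))$.

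An integer $z$ has a prefix code of length $O(1+\log(1+|z|))$. By Jensen's inequality, the expected archive length is

$$\lesssim\log K+\sum_{L_j\le K}L_j\big(1+\log(K/L_j)\big)+\sum_{j<J:\,L_j>K}K_j\lesssim K.$$

Take $K$ to be a small constant times $B$. For bounded $B$ the claim is trivial. ∎

## B. Proofs of Theorems in Section 5

### B.1 A family of hard instances

Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_Q$ be its affine copies on a dyadic partition with $L$ cells. For signs $\xi_Q,\eta_Q$ and amplitudes $\delta_o,\delta_e\in(0,1/2]$, set

$$g=\delta_o\sum_Q\xi_Q\psi_Q,\qquad q=\delta_e\sum_Q\eta_Q\psi_Q.$$

In both populations, the state is constant after period one, $Y_t=0$ for $t<M$, and $Y_M\in\{\pm1\}$ has conditional mean $g(S)$. Later treatments are independent fair coins with no effect, and $\Phi_t=T_t$.

In the history, $S$ is uniform. In the experiment, $T_1$ is a fair coin, $V=2T_1-1$, and $S$ has density $1+Vq$ given $V$. Thus $f=f_e=1$, $\mathbb E_e[V\mid S]=q(S)$, and

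$$\tau=\delta_o\delta_e\Big(\int\psi^2\Big)\,\zeta,\qquad\zeta:=\frac1L\sum_Q\xi_Q\eta_Q.$$

**Lemma B.1.** *There is a constant $C_0$ with the following property. If $L\ge C_0B$ and $3L\log(4L)\le m$, then every estimator based on a $B$-bit archive has worst-case risk over this family*

$$\gtrsim\min\Big\{\delta_o^2\delta_e^2,\ \frac{(\delta_o^2+L/n)(\delta_e^2+L/m)}B\Big\}.$$

*The same bound holds for interactive protocols with at most $B/\log^2(2L)$ bits.*

*Proof.* Under the prior $P_\rho$, let $(\xi_Q,\eta_Q)$ be i.i.d. pairs of fair signs with correlation $\rho$. Put

$$\sigma_o=\min(1,n\delta_o^2/L),\qquad\sigma_e=\min(1,m\delta_e^2/L).$$

**Conditioning.** The cell memberships of all units are independent of the signs. By Chernoff's bound, with probability at least $1-2Le^{-m/(3L)}\ge1/2$, every cell contains at most $2n/L$ historical units and at most $2m/L$ experimental units. Conditioning on this event at most doubles the risk and the expected archive length.

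We further condition on the memberships, the seed and the historical treatments, reveal them to both parties, and average over them at the end. Let $X_Q$ and $Z_Q$ be the historical and experimental data in $Q$. The pairs $(X_Q,Z_Q)$ are now independent across cells.

**One cell.** Let $u_Q=\mathbb E[\xi_Q\mid X_Q]$ and $v_Q=\mathbb E[\eta_Q\mid Z_Q]$. By Bayes' rule, the law of $X_Q$ given $\xi_Q$ has density $1+\xi_Qu_Q$ relative to its marginal, and likewise for $Z_Q$. The marginals do not depend on $\rho$. Relative to their product, $(X_Q,Z_Q)$ has density

$$1+\rho\,u_Qv_Q.\tag{11}$$

We have $u_Q=\tanh\ell_Q$, where $\ell_Q=\sum_i\bar Y_i\operatorname{artanh}(\delta_o\psi_Q(S_i))$ and the sum runs over historical units in $Q$. Given $\xi_Q$, the summands are independent and bounded by $2\delta_o$, and their means are bounded by $2\delta_o^2$. The law of $u_Q$ is symmetric. If $\sigma_o<1$, Hoeffding's lemma therefore gives

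$$\mathbb Ee^{tu_Q}\le\mathbb E\cosh(t\ell_Q)\le\cosh(4\sigma_ot)\,e^{4\sigma_ot^2}\le e^{12\sigma_ot^2}.\tag{12}$$

If $\sigma_o=1$, the final bound follows from $|u_Q|\le1$. The same argument applies to $v_Q$ with $\sigma_e$. In particular $\mathbb Ev_Q^2\le24\sigma_e$.

**Information in the archive.** Order the cells, and let $F_Q=(W,X_{<Q})$. This variable is independent of $Z_Q$ given $X_Q$. By (11), the law of $Z_Q$ given $F_Q$ has density $1+\rho\,\mathbb E[u_Q\mid F_Q]v_Q$ relative to its marginal. Bounding KL by $\chi^2$ gives

$$I(F_Q;Z_Q)\le24\rho^2\sigma_e\,\mathbb E\big[\mathbb E[u_Q\mid F_Q]^2\big].$$

By (12) and the Donsker–Varadhan inequality, the last expectation is at most $48\sigma_oI(F_Q;X_Q)$.

Next, $Z_{<Q}$ is independent of $(W,Z_Q)$ given $X_{<Q}$. The chain rule and independence across cells yield

$$I(W;Z)=\sum_QI(W,Z_{<Q};Z_Q)\le\sum_QI(F_Q;Z_Q)\lesssim\rho^2\sigma_o\sigma_e\sum_QI(F_Q;X_Q).$$

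The last sum equals $I(W;X)$, which is at most the expected code length. Under $P_0$, $W$ and $Z$ are independent with the same marginals as under $P_\rho$. After averaging over the conditioning variables, the two laws of the analyst's information satisfy

$$\mathrm{KL}(P_\rho\|P_0)\lesssim\rho^2\sigma_o\sigma_eB.\tag{13}$$

**From testing to estimation.** Take $\rho^2=\min\{1,c_0/(\sigma_o\sigma_eB)\}$ with $c_0$ small. By Pinsker's inequality the total variation distance is at most $1/2$. Also $\rho^2\ge c_0/B$. For $C_0$ large, Chebyshev's inequality then gives $|\zeta-\mathbb E\zeta|\le\rho/4$ with probability at least $7/8$ under each prior.

Test the two priors by thresholding the implied estimate of $\zeta$ at $\rho/2$. The two error probabilities sum to at least $1/2$. Hence, under one of the priors, the estimate misses $\zeta$ by at least $\rho/4$ with probability at least $1/8$. The risk is therefore $\gtrsim\delta_o^2\delta_e^2\rho^2$. This is the stated bound, since $\delta_o^2/\sigma_o=\max(\delta_o^2,L/n)$ and $\delta_e^2/\sigma_e=\max(\delta_e^2,L/m)$.

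**Interaction.** We use Hadar et al. (2019, Theorems 4 and 5, combined in their Eq. (10)). Suppose two parties hold the coordinates $\varepsilon,\varepsilon'$ of i.i.d. pairs of fair signs with correlation $\lambda$. For any interactive protocol with transcript $W$, their result is

$$\mathrm{KL}\big(P^\lambda_{\varepsilon',W}\,\|\,P^0_{\varepsilon',W}\big)\le\lambda^2I(W;\varepsilon,\varepsilon').$$

Flipping all historical outcomes in $Q$ preserves the marginal law of $X_Q$ and negates $u_Q$. We can thus represent $X_Q$ by its orbit under this flip and a fair sign $\varepsilon_Q$, with $u_Q=\varepsilon_Q|u_Q|$. Empty cells receive a dummy sign. Flipping $V$ represents $Z_Q$ in the same way, with sign $\varepsilon_Q'$.

By (11), the law of the orbits does not depend on $\rho$. Reveal them to both parties. The sign pairs are then independent, with correlations $\rho|u_Qv_Q|$. By (12) and a union bound, with probability at least $3/4$,

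$$\max_Q|u_Qv_Q|\le\lambda_0:=\min\{1,C\sqrt{\sigma_o\sigma_e}\log(2L)\}.$$

On this event, the signs can be simulated from i.i.d. pairs with correlation $\rho\lambda_0$, by letting the archivist flip her signs at random. The cited inequality gives (13) on this event for protocols with at most $B/\log^2(2L)$ bits. For $c_0$ small, the overall total variation distance is at most $1/4+1/4$, and the testing argument applies unchanged. ∎

### B.2 Proof of Theorem 5.1

Take $g=c\psi$ and $q=\pm cm^{-1/2}\psi$, with $c$ small. The two historical laws coincide, the experimental samples have bounded KL divergence, and the targets differ by order $m^{-1/2}$. Le Cam's two-point bound gives risk $\gtrsim1/m$ even with all the data. Since $\mathcal E(B)\le4$, we may now assume that $m$ is large and that the largest term of $\mathcal E(B)$ exceeds $1/m$.

According to which of the four terms in (1) is largest, let $L_*$ be

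$$B,\qquad(nB)^{\frac1{1+2a}},\qquad(mB)^{\frac1{1+2b}},\qquad\text{or}\quad(nmB)^{\frac1{2+2s}}.$$

In each case, that term is at most $L_*^{-2s}$, and it equals the corresponding summand of

$$\frac{A_o(L_*)A_e(L_*)}B=\frac{L_*^{-2s}}B+\frac{L_*^{1-2b}}{nB}+\frac{L_*^{1-2a}}{mB}+\frac{L_*^2}{nmB}.$$

Since the term exceeds $1/m$, we have $L_*\le m^{1/(2s)}\le n$. We also have $L_*\ge B$, because otherwise the last three summands would each be at most $1/m$.

Let $L$ be the smallest power of $2^d$ above $C_0L_*$. As $s>1/2$ and $m$ is large, $3L\log(4L)\le m$. With $\delta_o=cL^{-a}$ and $\delta_e=cL^{-b}$, the family of Section B.1 lies in $\mathcal P_0$. Lemma B.1 gives risk

$$\gtrsim\min\{L^{-2s},A_o(L)A_e(L)/B\}\gtrsim\mathcal E(B).$$

Finally, $L_*^{-2s}\ge B^{-1-2s}$, so $L\lesssim B^2$. The same bound therefore holds for interactive protocols with at most $cB/\log^2B$ bits. Reparametrizing $B$ gives the second claim. ∎

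### B.3 Proof of Theorem 5.3

Take $\delta_o=\delta$ and $\delta_e=1/2$. Let $L\asymp n/\log n$ be the largest power of $2^d$ with $3L\log(4L)\le n$. For small $c$ we have $L\ge C_0B$.

Here $\sigma_e=1$, so the only bound on $v_Q$ used in the one-way part of Lemma B.1 is $|v_Q|\le1$. That argument remains valid when $\eta_Q$ is appended to $Z_Q$, which reveals $q$ to the analyst. The density $f=1$ is already known. The risk is therefore

$$\gtrsim\min\Big\{\delta^2,\frac{L}{nB}\Big\}\asymp\min\Big\{\delta^2,\frac1{B\log n}\Big\}.\qquad∎$$
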